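# A Short Proof of the PTAS for the Quadratic Knapsack Problem on Minor-Free Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pferschy and Schauer (2016) showed that the quadratic knapsack problem (QKP) with nonnegative profits has a PTAS on $H$-minor-free graphs for every fixed graph $H$. Their proof depends, through a decomposition theorem of Demaine et al. (2005), on the graph minor structure theorem. We give a short proof that uses no external theorem. A greedy partition into shortest paths and the choice of two residues reduce the problem to dynamic programming on a forest of bounded height. The argument condenses ideas of Dvořák (2020) into one explicit construction. The scheme is deterministic and takes time $O(n^5)$ for fixed $H$ and fixed accuracy. The same dynamic program yields the known FPTAS for bounded treewidth. We also give a short proof that QKP is strongly NP-hard on 3-book embeddable graphs.

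**Keywords:** quadratic knapsack problem, approximation scheme, excluded minor, treedepth, book embedding.

## 1 Introduction

The knapsack problem asks for a most profitable selection of items that fits into a given capacity. In the *Quadratic Knapsack Problem* (QKP), certain pairs of items earn an extra profit when they are selected together.

The items are the vertices of a graph $G=(V,E)$ with $n$ vertices and $m$ edges. Each vertex $v$ has a weight $w_v$ and a profit $p_v$, and each edge $uv$ has a profit $p_{uv}$. These numbers and the capacity $c$ are nonnegative integers. For $X\subseteq V$ let

$$w(X)=\sum_{v\in X}w_v,\qquad p(X)=\sum_{v\in X}p_v+\sum_{uv\in E,\ u,v\in X}p_{uv}.$$

The problem is

$$(QKP)\qquad z^*=\max\{p(X) : X\subseteq V,\ w(X)\le c\}.$$

Vertices and edges that fit into no feasible solution can be discarded. So we assume $w_v\le c$ for all $v\in V$ and $w_u+w_v\le c$ for all $uv\in E$. Running times count arithmetic operations.

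QKP contains the clique problem and the densest $k$-subgraph problem, which motivates the study of restricted graph classes. Rader Jr. and Woeginger (2002) found an FPTAS for series parallel graphs, and Pferschy and Schauer (2016) extended it to bounded treewidth. From this they derived their main result (Theorem 7 there), a PTAS on $H$-minor-free graphs for every fixed $H$. They also proved strong NP-hardness on 3-book embeddable graphs.

### 1.1 Connections to decompositions of minor-free graphs

The PTAS of Pferschy and Schauer follows the shifting strategy of Baker (1994). Its difficult step is a cited theorem of Demaine et al. (2005), see also DeVos et al. (2004): an $H$-minor-free graph can be split into $k$ vertex sets such that deleting any one of them leaves treewidth $O_H(k)$. That theorem rests on the structure theorem of Robertson and Seymour.

For shifting, the deleted sets need not be disjoint. It is enough that each vertex lies in a small fraction of them, a property known as *fractional fragility*. The work closest to ours is Dvořák (2020), who obtains fractional treewidth-fragility of minor-free classes without the structure theorem. Combined with the FPTAS for bounded treewidth, this offers a second route to the PTAS. His proof introduces a two-player game governed by an infinite sequence of parameters. It establishes composition lemmas for winning strategies under geodesic partitions and under clique-sums, and passes from strategies to fragility through thin systems of overlays.

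Dvořák and Sereni (2020) proved polynomial bounds for fractional fragility with respect to *treedepth* on planar graphs and on graphs of bounded treewidth. Hodor et al. (2026, Theorem 9.1) prove such a bound for all minor-free classes. It has a better exponent than our Theorem 7, but it again depends on the structure theorem.

### 1.2 Contributions of this paper

The algorithmic and hardness statements below are due to Pferschy and Schauer. Our contribution is the simplicity of the proofs.

1. Section 2 solves QKP on an elimination forest by a single recurrence. This also recovers the FPTAS for bounded treewidth, with its original time and space bounds.

2. Section 3 proves the PTAS on $H$-minor-free graphs for every fixed $H$ and arbitrary nonnegative weights and profits. The proof needs no structure theorem, tree-decompositions, games or overlays.

3. Section 4 proves strong NP-hardness on 3-book embeddable graphs by a direct reduction from the clique problem.

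The two lemmas of Section 3 are known in substance, and we prove both in full. Lemma 5 is the partition of van den Heuvel et al. (2017, Lemma 4.1), which goes back to Andreae (1986). Lemma 6 is a form of Dvořák and Sereni (2020, Theorem 28), and its induction on layers also appears in Dvořák (2020, Lemma 2.7). The idea of cutting each part along its own distance layering comes from Dvořák (2020, Lemma 2.3).

The simplification lies in how these are joined. After one round of deletions, each vertex is affected by only a bounded number of layerings, and these are known in advance. All layerings can therefore be cut at once with one common residue. This replaces the game and its composition lemmas, and it produces exactly the forest that the dynamic program needs.

There is a price in the dependence on the accuracy $\varepsilon$. Our running time is exponential in a power of $1/\varepsilon$, while the original method is exponential in $O_H(1/\varepsilon)$. The PTAS theorem makes no claim about this dependence, but we do not recover the separate running time bound for planar graphs in Pferschy and Schauer (2016, Corollary 8).

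## 2 QKP on Graphs of Bounded Treedepth or Treewidth

The methods of this section are standard: dynamic programming by profits, followed by scaling in the manner of Ibarra and Kim (1975). Pferschy and Schauer (2016) apply them to nice tree-decompositions.

### 2.1 Elimination Forests

In a rooted forest, every vertex counts as its own ancestor and descendant. The *height* is the largest number of vertices on a path from a root to a leaf. An *elimination forest* of $G$ is a rooted forest on $V$ such that every edge of $G$ joins a vertex to one of its ancestors. The least height of such a forest is the *treedepth* of $G$.

**Observation 1.** *Given an elimination forest of a graph, every nonempty connected vertex set $C$ of the graph contains a vertex that is an ancestor of all vertices of $C$.*

*Proof.* Take $x\in C$ of least depth. A neighbor of a descendant of $x$ is either a descendant of $x$ or a proper ancestor of $x$. Since $C$ contains no proper ancestor of $x$, a path in $C$ starting at $x$ visits only descendants of $x$. ∎

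Let $T(v)$ be the set of descendants of $v$. Let $A(v)$ be the set of proper ancestors of $v$ that have a neighbor in $T(v)$ in the graph $G$. We call $\max_v|A(v)|$ the *width* of the forest. It is smaller than the height. Every edge joins some vertex $v$ to a member of $A(v)$, so width at most $\beta$ implies $m\le\beta n$.

### 2.2 Dynamic Programming Algorithm

**Theorem 2.** *Given an elimination forest of width at most $\beta$ and a positive integer $P\ge p(V)$, QKP can be solved in time $O(2^\beta nP^2)$ and space $O(2^\beta nP)$.*

*Proof.* For a vertex $v$, a set $S$ of proper ancestors of $v$, and $0\le d\le P$, let

$$f_v^S(d)=\min\{w(Y): Y\subseteq T(v),\ p(S\cup Y)-p(S)=d\},$$

where $\min\emptyset=\infty$. This table depends on $S$ only through $S\cap A(v)$, so we store at most $2^\beta$ tables for $v$. Tables are combined by

$$(f\otimes g)(d)=\min_{0\le i\le d}\bigl(f(i)+g(d-i)\bigr).$$

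The empty product is $0$ at $d=0$ and $\infty$ elsewhere. All tables are $\infty$ at negative arguments.

No edge of $G$ joins the subtrees of two different children of $v$, so their profits add. The vertex $v$ is either left out, or packed for a gain of $\gamma=p(S\cup\{v\})-p(S)$. With $u$ ranging over the children of $v$, this gives

$$f_v^S(d)=\min\Bigl\{\Bigl(\bigotimes_u f_u^S\Bigr)(d),\ \ w_v+\Bigl(\bigotimes_u f_u^{S\cup\{v\}}\Bigr)(d-\gamma)\Bigr\}.$$

Likewise, $z^*$ is the largest $d$ with $\bigl(\bigotimes_r f_r^\emptyset\bigr)(d)\le c$, where $r$ ranges over the roots. Working upwards from the leaves takes $O(2^\beta n)$ table operations, each in time $O(P^2)$ and space $O(P)$. An optimal set is recovered by backtracking. ∎

### 2.3 FPTAS for QKP on Forests of Bounded Width

**Theorem 3.** *Given an elimination forest of width at most $\beta$, where $\beta\ge1$, and given $0<\varepsilon<1$, a feasible set of profit at least $(1-\varepsilon)z^*$ can be found in time $O(2^\beta\beta^4n^5/\varepsilon^2)$ and space $O(2^\beta\beta^2n^3/\varepsilon)$.*

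*Proof.* Let $p_{\max}$ be the largest vertex or edge profit, which we may assume to be positive. Every vertex and every edge is feasible on its own, so $p_{\max}\le z^*$.

Round all profits down to multiples of $\sigma=\varepsilon p_{\max}/(n+m)$. Every set loses at most $(n+m)\sigma\le\varepsilon z^*$, so an optimal set for the rounded profits is good enough. Measured in units of $\sigma$, the rounded profits are integers with sum at most $(n+m)^2/\varepsilon=O(\beta^2n^2/\varepsilon)$. Now apply Theorem 2. ∎

The following consequence is Theorem 5 of Pferschy and Schauer (2016). It is not needed for the PTAS.

**Corollary 4.** *Given a tree-decomposition of width $\beta\ge1$ with $O(n)$ nodes, QKP has an FPTAS with the bounds of Theorem 3.*

*Proof.* Root the decomposition and let $B_v$ be the topmost bag containing $v$. Replace each node by a path on the vertices whose topmost bag it is, skipping nodes that have none. For an edge $uv$, both $B_u$ and $B_v$ lie at or above a bag containing $u$ and $v$. Hence the result is an elimination forest. A vertex $u\in A(v)$ occurs in a bag at or above $B_v$ and in a bag at or below $B_v$, so $u\in B_v$. Thus $|A(v)|\le|B_v|-1\le\beta$. ∎

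## 3 PTAS for QKP on H-Minor-Free Graphs

Two disjoint vertex sets are *adjacent* if an edge joins them. We use the excluded minor only through its definition: a graph without a $K_{t+2}$ minor does not contain $t+2$ disjoint, connected, pairwise adjacent vertex sets.

Call a graph whose vertices are integers *$t$-ordered* if the smaller neighbors of every vertex form a clique of size at most $t$. We first contract $G$ to such a graph.

**Lemma 5.** *Let $t\ge1$ and let $G$ have no $K_{t+2}$ minor. In time $O(n^3)$ one can compute a partition $V_1,\dots,V_q$ of $V$ and functions $\lambda_i:V_i\cup\dots\cup V_q\to\mathbb Z$ such that:*

1. *The graph $Q$ on $\{1,\dots,q\}$, in which $ij$ is an edge if $V_i$ and $V_j$ are adjacent, is $t$-ordered.*
2. *The values of $\lambda_i$ at adjacent vertices of its domain differ by at most $1$.*
3. *$\lambda_i$ takes each value at most $t$ times on $V_i$.*

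*Proof.* We create connected parts one at a time and maintain this invariant: for every component $D$ of the graph induced by the unassigned vertices, the parts adjacent to $D$ are pairwise adjacent. There are then at most $t$ such parts, because together with $D$ they form a complete minor.

To create $V_i$, take such a component $D$ and a vertex $r\in D$. For each part adjacent to $D$, choose a neighbor of that part in $D$ and a shortest path in $G[D]$ from $r$ to this neighbor. Let $V_i$ consist of $r$ and the vertices of these paths. Let $\lambda_i$ be the distance from $r$ in $G[D]$ on $D$, and $0$ on the other unassigned vertices.

The set $V_i$ is connected, and the earlier parts adjacent to it are exactly those adjacent to $D$. This gives property 1 and preserves the invariant for the components of $G[D\setminus V_i]$. The other components are not adjacent to $V_i$.

Property 2 holds because $\lambda_i$ is a distance function or a constant on each component of its domain. Property 3 holds because $V_i$ is a union of at most $t$ shortest paths from $r$. Each part costs one breadth-first search. ∎

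Next we make $Q$ shallow by deleting vertices.

**Lemma 6.** *Let $Q$ be $t$-ordered and let $k\ge2$. There are sets $X_0,\dots,X_{k-1}\subseteq V(Q)$, with each vertex in at most $t$ of them, such that every $Q-X_a$ has an elimination forest $F_a$ of height at most $k^t$ in which parents are smaller than their children.*

*Proof.* By induction on $t$ we construct the sets so that every increasing path in $Q-X_a$ has at most $k^t$ vertices. For $t=0$ there are no edges, and empty sets suffice.

Let $t\ge1$. Define the *level* $\ell(x)$ to be $0$ if $x$ has no smaller neighbor. Otherwise let it be one more than the least level of a smaller neighbor. We claim that

$$\ell(x)-\ell(y)\in\{0,1\}\quad\text{for every edge } xy \text{ with } y<x. \tag{1}$$

Indeed, the smaller neighbors of $x$ are pairwise adjacent, so by induction on $x$ their levels differ by at most $1$. The least of these levels is $\ell(x)-1$, which proves (1).

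A vertex that has a smaller neighbor has one on the preceding level. Hence each level induces a $(t-1)$-ordered graph, to which we apply the induction hypothesis. Let $X_a$ be the union of the sets with index $a$ obtained in this way, together with all vertices $x$ satisfying $\ell(x)\equiv a\pmod k$. Each vertex lies in at most $(t-1)+1$ sets. By (1), an increasing path avoiding $X_a$ meets fewer than $k$ levels, each in a subpath. Each of these subpaths has at most $k^{t-1}$ vertices. This completes the induction.

To define $F_a$, let the parent of $x$ be its largest smaller neighbor in $Q-X_a$, if there is one. Any other smaller neighbor of $x$ in $Q-X_a$ is a smaller neighbor of this parent, and so is an ancestor of $x$ by induction on $x$. Thus $F_a$ is an elimination forest. Its paths from roots to leaves are increasing paths of $Q-X_a$, so its height is at most $k^t$. ∎

A second residue transfers the conclusion from $Q$ to $G$.

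**Theorem 7.** *Let $t\ge1$ and $k\ge2$, and let $G$ have no $K_{t+2}$ minor. In time $k^{O(t)}n^3$ one can compute a list of $k^{t+2}$ sets $Z\subseteq V$, each with an elimination forest of $G-Z$ of height at most $tk^{2t+1}$, such that every vertex lies in at most a fraction $(t+1)/k$ of the listed sets.*

*Proof.* Apply Lemma 5 to $G$ and Lemma 6 to the resulting graph $Q$. Put $L=k^{t+1}$. For $0\le a<k$ and $0\le b<L$, place a vertex $v\in V_j$ in $Z_{a,b}$ if

- $j\in X_a$, or
- $j\notin X_a$ and $\lambda_i(v)\equiv b\pmod L$ for some ancestor $i$ of $j$ in $F_a$.

Here $\lambda_i(v)$ is defined because $i\le j$. For a given $v$, the first case occurs for at most $t$ values of $a$. For each other $a$, the second case occurs for at most $k^t$ values of $b$. So $v$ lies in at most a fraction $t/k+k^t/L=(t+1)/k$ of the sets.

Fix $a$ and $b$, and let $C$ be a nonempty connected vertex set of $G-Z_{a,b}$. The indices of the parts meeting $C$ form a connected set in $Q-X_a$. By Observation 1, one of them, $i=i(C)$, is an ancestor of all of them in $F_a$. Therefore $\lambda_i$ is defined on $C$ and avoids the residue $b$ there. By property 2, its values on $C$ are consecutive integers, so there are fewer than $L$ of them. Property 3 now gives

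$$|C\cap V_{i(C)}|\le tL. \tag{2}$$

Build a rooted tree on $C$ as follows. Arrange $C\cap V_{i(C)}$ as a path starting at the root. Below its last vertex, attach the trees built recursively for the components $C'$ of $G[C\setminus V_{i(C)}]$. Doing this for every component of $G-Z_{a,b}$ gives an elimination forest.

Each $i(C')$ is a proper descendant of $i(C)$ in $F_a$, so the recursion has at most $k^t$ levels. By (2), the height is at most $k^t\cdot tL=tk^{2t+1}$.

After Lemma 5, the whole construction, including that of Lemma 6, takes $k^{O(t)}$ linear-time passes over $G$ or $Q$. ∎

We can now prove the main result.

**Theorem 8.** *For every fixed graph $H$, QKP has a PTAS on $H$-minor-free graphs. With $t=\max\{1,|V(H)|-2\}$, it finds a feasible set of profit at least $(1-\varepsilon)z^*$ in time $2^{O_H(\varepsilon^{-(2t+1)})}\,n^5$ for every $0<\varepsilon<1$.*

*Proof.* Since $H$ is a subgraph of $K_{t+2}$, the graph $G$ has no $K_{t+2}$ minor. Apply Theorem 7 with $k=\lceil4(t+1)/\varepsilon\rceil$. For each listed set $Z$, run the algorithm of Theorem 3 on $G-Z$ with accuracy $\varepsilon/2$. Return the best solution found.

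Let $X^*$ be an optimal solution for $G$. A term of $p(X^*)$ involves at most two vertices, so it is missing from $p(X^*\setminus Z)$ for at most a fraction $2(t+1)/k\le\varepsilon/2$ of the sets $Z$. All terms are nonnegative. By averaging, some $Z$ satisfies $p(X^*\setminus Z)\ge(1-\varepsilon/2)z^*$. The set $X^*\setminus Z$ is feasible for $G-Z$, so the returned profit is at least

$$(1-\varepsilon/2)^2z^*\ge(1-\varepsilon)z^*.$$

There are $k^{t+2}$ applications of Theorem 3, each with $\beta=tk^{2t+1}$, which gives the running time. ∎

Take unit weights, unit edge profits, zero vertex profits and capacity $k$, and pad the solution to $k$ vertices. This gives the following consequence, also noted by Pferschy and Schauer.

**Corollary 9.** *For every fixed graph $H$, the densest $k$-subgraph problem has a PTAS on $H$-minor-free graphs.*

## 4 Hardness for 3-book embeddings

A graph is *3-book embeddable* if its vertices can be ordered along a line, the spine, and its edges assigned to three pages so that no two edges on one page have interleaved endpoints.

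Pferschy and Schauer (2016, Theorem 15) prove the next theorem by a reduction from a planar variant of 1-in-3 SAT with nine scales of profits. We keep two of their devices: mirrored layers on the spine, and large profits that force whole paths into the solution. These two already suffice to encode an arbitrary graph, with one edge in each layer.

**Theorem 10.** *QKP is strongly NP-hard on 3-book embeddable graphs, even with unit weights, zero vertex profits and a given embedding.*

*Proof.* Let $(G,k)$ be an instance of the clique problem with edges $e_1,\dots,e_m$, where $m\ge2$. For $v\in V$ and $1\le j\le m$, create an item $v^j$ of weight $1$ and profit $0$. Add a *path edge* $v^jv^{j+1}$ of profit $m+1$ for all $v$ and all $j<m$. For each $e_j=uv$, add a *chord* $u^jv^j$ of profit $1$. The capacity is $km$.

Place the layers $\{v^j:v\in V\}$ one after another on the spine, in a fixed order of $V$ for odd $j$ and in the reverse order for even $j$. The path edges between layers $j$ and $j+1$ are then nested. Put them on page 1 for odd $j$ and on page 2 for even $j$. Each layer contains just one chord, so all chords fit on page 3.

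We claim that $G$ has a clique of size $k$ if and only if some feasible set has profit at least

$$(m+1)\,k(m-1)+\binom k2. \tag{3}$$

Given a clique, the $k$ paths belonging to its vertices attain (3).

Conversely, let $X$ be feasible with profit at least (3). The chords contribute at most $m$, so $X$ induces at least $k(m-1)$ path edges. If $X$ contains $s$ items of one path, it induces at most $s(m-1)/m$ edges of that path, with equality only for $s\in\{0,m\}$. Since $|X|\le km$, the set $X$ consists of exactly $k$ whole paths. By (3) it induces at least $\binom k2$ chords, so the corresponding $k$ vertices form a clique in $G$.

The instance has polynomial size and all its numbers are polynomially bounded, so the hardness is strong. ∎

## References

Theorem and lemma numbers refer to the preprint versions.

T. Andreae (1986). On a pursuit game played on graphs for which a minor is excluded. *Journal of Combinatorial Theory, Series B* 41, 37–47.

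B. S. Baker (1994). Approximation algorithms for NP-complete problems on planar graphs. *Journal of the ACM* 41, 153–180.

E. D. Demaine, M. Hajiaghayi and K. Kawarabayashi (2005). Algorithmic graph minor theory: decomposition, approximation, and coloring. *Proceedings of FOCS 2005*, 637–646.

M. DeVos, G. Ding, B. Oporowski, D. P. Sanders, B. Reed, P. Seymour and D. Vertigan (2004). Excluding any graph as a minor allows a low tree-width 2-coloring. *Journal of Combinatorial Theory, Series B* 91, 25–41.

Z. Dvořák (2020). Baker game and polynomial-time approximation schemes. *Proceedings of SODA 2020*. arXiv:1901.01797.

Z. Dvořák and J.-S. Sereni (2020). On fractional fragility rates of graph classes. *Electronic Journal of Combinatorics* 27. arXiv:1907.12634.

J. van den Heuvel, P. Ossona de Mendez, D. Quiroz, R. Rabinovich and S. Siebertz (2017). On the generalised colouring numbers of graphs that exclude a fixed minor. *European Journal of Combinatorics* 66, 129–144. arXiv:1602.09052.

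J. Hodor, H. La, P. Micek and C. Rambaud (2026). Centered colorings and weak coloring numbers in minor-closed graph classes. arXiv:2603.13097.

O. H. Ibarra and C. E. Kim (1975). Fast approximation algorithms for the knapsack and sum of subset problems. *Journal of the ACM* 22, 463–468.

U. Pferschy and J. Schauer (2016). Approximation of the quadratic knapsack problem. *INFORMS Journal on Computing* 28, 308–318.

D. J. Rader Jr. and G. J. Woeginger (2002). The quadratic 0-1 knapsack problem with series-parallel support. *Operations Research Letters* 30, 159–166.
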